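# Near-optimal approval of risk-model updates on every patient sequence, with bounded harm across subgroups and decision thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Updates to a clinical risk model can lower its average error while hurting a small subgroup, or hurting users who weigh sensitivity against specificity differently. We ask what it costs to rule this out. Outcomes are binary and observed after each patient, the data may shift arbitrarily and adaptively, and losses are averaged over the approval policy's randomization. We give a policy, earn-to-approve (E2A), whose cumulative loss never exceeds the incumbent model's by more than a margin $H$, in any of finitely many overlapping subgroups and at any decision threshold on a finite grid. The margin is a total over all patients and can be arbitrarily small. In each subgroup and at each threshold, the regret to the best submitted update is bounded, up to logarithmic factors, by an explicit function $\Gamma$ of the covariates and incumbent scores. For sufficiently small $H$ and thresholds bounded away from 0 and 1, we prove a matching lower bound for *every* sequence of covariates and incumbent scores, even for policies that see it in advance. We evaluate $\Gamma$ under three patterns of distributional shift. Finally, we show that with three outcome categories, three users can force either harm of order $\sqrt T$ or linear regret over $T$ patients.

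## 1 Introduction

Clinical prediction models are increasingly expected to change after deployment. A regulator who cannot review every modification must instead review the protocol that approves them. Following Feng (2020), we call the performance-based part of this protocol a pACP. A central concern is bio-creep, in which small tolerated losses accumulate over successive approvals (Feng, Emerson and Simon, 2021).

Feng (2020) showed that a pACP can control its average risk under adaptive but bounded shifts if it has a fallback option. That guarantee concerns one metric in one population, with a fixed non-inferiority margin per patient. It leaves open how to control several metrics, such as sensitivity and specificity or performance across subpopulations.

Two lines of work address parts of this question. For one loss and one population, a learner can have constant regret to a designated baseline and nearly optimal regret to everything else (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011; Sani et al., 2014). Separately, one can compete with a set of models on many overlapping groups (Blum and Lykouris, 2020), for many losses (Gopalan et al., 2022; Kleinberg et al., 2023; Okoroafor et al., 2025), or both (Balakrishnan et al., 2025). For threshold decisions, these latter guarantees permit harm that grows like the square root of the number of patients, which gives a rare subgroup little protection. Recent work also certifies that a given update does not regress, overall or on slices of the population (Balachandran, 2026; Zhang et al., 2026).

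These approaches cannot simply be run side by side. A patient belongs to several subgroups but receives one score. Moreover, moving that score changes the decision at every threshold it crosses. Thus a subgroup with little evidence at one threshold can block an update that clearly helps elsewhere.

In this paper, we determine how much benefit this blocking must cost. We consider binary outcomes, finitely many subgroups, and a finite grid of thresholds. For a sequence of patients, we define the *unverifiable benefit* $\Gamma$. Roughly, it is the largest benefit that can be arranged so that each beneficiary lies in a subgroup where, at some nearby threshold, the benefit is not yet detectable.

Our pACP, E2A, keeps the cumulative harm below any chosen margin, in all subgroups, at all thresholds, and at all times. Its regret is at most $\Gamma$ times logarithmic factors. Conversely, at thresholds bounded away from 0 and 1, every pACP with a sufficiently small margin has worst-case regret of order at least $\Gamma$. The two bounds hold sequence by sequence. In this regime, therefore, one pACP is nearly optimal for every pattern of shift in the patient mix, without being told the pattern.

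E2A builds on the Prod update (Cesa-Bianchi et al., 2007), its version with multiple learning rates (Gaillard et al., 2014), and the phased increase of aggressiveness in Even-Dar et al. (2008). One counting step resembles the eluder argument of Russo and Van Roy (2013). The additional ingredient is a charge on departures from the incumbent. This charge pays for later risk, and the record of charges identifies an instance that is hard for every safe pACP.

Section 2 sets up the problem, and Section 3 presents E2A and the two bounds. Section 4 evaluates $\Gamma$ under three shift patterns. Section 5 treats outcomes with more than two categories. All proofs are in the Supplement.

## 2 Approval process with multiple metrics

**Patient population.** One patient arrives at each time $t=1,\dots,T$, where $T\ge2$. The patient has covariates $x_t\in\mathcal X$ and outcome $y_t\in\{0,1\}$. The regulator specifies a family $\mathcal S$ of $k$ subsets of $\mathcal X$, one of which is $\mathcal X$. Since $x_t$ is used only to determine subgroup membership, we take $\mathcal X$ to be finite.

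**An incumbent model.** Risk scores lie in $\mathcal Q=\{0,1/m,\dots,1\}$. The incumbent gives patient $t$ the score $b_t$. It may be a locked model or the standard of care, and it replaces the fixed-cost abstention option of Feng (2020) as the fallback. We call $z_t=(x_t,b_t)$ the *case* at time $t$.

**Model developer.** At each time $j$, the developer submits a modification $G_j$. It gives each patient $t\ge j$ a score $a_{t,j}\in\mathcal Q$, which may use information about the patient beyond $x_t$.

**Distributional shifts.** Cases, scores and outcomes may depend arbitrarily on the past, including past approvals. We only require that $y_t$ does not depend on the pACP's random draw at time $t$.

**Performance metrics.** A user with threshold $c$ intervenes when the score $q$ exceeds $c$, and incurs the loss
$$\ell_c(q,y)=(1-c)\,y\,\mathbb 1\{q\le c\}+c\,(1-y)\,\mathbb 1\{q>c\}.$$
Varying $c$ varies the relative cost of false negatives and false positives, as in decision curve analysis (Vickers and Elkin, 2006). We protect the $m$ thresholds in $\mathcal C=\{(i-\tfrac12)/m: i=1,\dots,m\}$.

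**pACP.** After seeing $z_t$ and $a_{t,1},\dots,a_{t,t}$, the pACP deploys a random score $q_t\in\mathcal Q$ and then observes $y_t$. Let $\hat\ell_{t,c}$ be the average of $\ell_c(q_t,y_t)$ over the draw of $q_t$. For $S,A\in\mathcal S$ and $c\in\mathcal C$, define
$$\mathrm{Harm}_{T'}(S,c)=\sum_{t\le T':\,x_t\in S}\{\hat\ell_{t,c}-\ell_c(b_t,y_t)\},$$
$$\mathrm{Regret}(A,c)=\max_{j\le T}\sum_{t\ge j:\,x_t\in A}\{\hat\ell_{t,c}-\ell_c(a_{t,j},y_t)\}.$$
The best modification may differ between subgroups and between thresholds.

A pACP is *$H$-safe* if $\mathrm{Harm}_{T'}(S,c)\le H$ for all $S$, $c$ and $T'\le T$, whatever the data. Our lower bound uses a weaker requirement. A pACP is *weakly $H$-safe* on a given case sequence if $\mathbb E\,\mathrm{Harm}_T(S,c)\le H$ for all $S$ and $c$ whenever the scores are fixed in advance and the outcomes are independent.

Every threshold in $[0,1)$ induces the same decisions as a member of $\mathcal C$ within distance $1/(2m)$. So an $H$-safe pACP has harm at most $H+T/(2m)$ at every such threshold, and for every probability mixture of the losses $\ell_c$. These mixtures are proper scoring rules (Schervish, 1989); the uniform mixture is half the Brier score. The grid can be refined cheaply, because the factor multiplying $\Gamma$ in our regret bound is logarithmic in $m$.

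## 3 Earning the right to approve

### 3.1 Unverifiable benefit

Fix a case sequence, a subgroup $A$, and a threshold $c$. Let $\gamma\in(0,1]$ and $D\subseteq\{t:x_t\in A,\ b_t<c\}$. We call $(D,\gamma)$ *unverifiable* if every $t\in D$ has a *witness* $(S,c')\in\mathcal S\times\mathcal C$ such that
$$x_t\in S,\qquad \max(b_t,\,c-\gamma)<c'\le c,\tag{1}$$
$$\#\{s\in D: s<t,\ x_s\in S,\ b_s<c'\}\le\gamma^{-2}.\tag{2}$$

To interpret this, suppose the patients in $D$ have risk about $c+\gamma$ and the incumbent is correct for everyone else. Helping patient $t$ at threshold $c$ requires moving the score past $c'$. By (2), subgroup $S$ has seen too few such patients to establish that crossing $c'$ is beneficial.

Let $\Gamma^+(A,c)$ be the maximum of $\gamma|D|$ over unverifiable pairs. Define $\Gamma^-(A,c)$ in the same way after reflecting all scores and thresholds about $1/2$. The *unverifiable benefit* is
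$$\Gamma(A,c)=\max\{\Gamma^+(A,c),\Gamma^-(A,c)\}.$$
It does not depend on the outcomes or the modifications.

Suppose $n_A$ patients belong to $A$. Take $D$ to be those on the more populous side of $c$, with $\gamma=|D|^{-1/2}$ and witness $(A,c)$. This shows that
$$\Gamma(A,c)\ge\sqrt{n_A/2}.\tag{3}$$

### 3.2 The approval strategy

Consider a single time $t$. Overruling the incumbent's decision at threshold $c$ reduces the loss by
$$g(c)=\begin{cases}y_t-c,&c>b_t,\\ c-y_t,&c<b_t.\end{cases}$$
Let $f_j(c)\in\{0,1\}$ indicate whether $G_j$ overrules the incumbent at $c$, and let $p(c)$ be the probability that the pACP does so. Then
$$\hat\ell_{t,c}-\ell_c(b_t,y_t)=-p(c)g(c),\qquad \hat\ell_{t,c}-\ell_c(a_{t,j},y_t)=\{f_j(c)-p(c)\}g(c).\tag{4}$$

For $p\in\mathbb R^{\mathcal C}$, put $F_p(c)=p(c)$ if $c>b_t$ and $F_p(c)=1-p(c)$ if $c<b_t$. We call $p$ *coherent* if $F_p$ is non-increasing. A coherent $p$ with values in $[0,1]$ is implemented by a random score with $\Pr(q_t>c)=F_p(c)$. Write $c'\preceq c$ if $c'=c$ or $c'$ lies between $b_t$ and $c$.

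E2A gives each pair $(S,c)$ a cap $u_{S,c}$ on the probability of overruling. It learns from gains reduced by a charge, which is the fraction of the tightest cap in use. A cap doubles once the accumulated charges cover the risk of the next stage.

> **Algorithm 1: Earn-to-approve (E2A) with margin $H\in(0,1]$.**
>
> Set $K=2+\lceil\log_2(T/H)\rceil$, $L=\ln(2kmKT)$, and $\eta_i=2^{-i-1}$ for $i=1,\dots,K$. For all $(S,c)$, initialize the cap $u_{S,c}=H/(8L)$, the weight $w_{S,c}=1$, and the exposure $\xi_{S,c}=0$.
>
> For $t=1,\dots,T$:
>
> 1. Receive $G_t$ and set $v_{S,c,t,i}=1$ for all $S,c,i$. Observe the case and the scores. Let $u(c)=\min_{S\ni x_t}u_{S,c}$.
> 2. Among coherent $p$ with $p(c)\le u(c)$ for all $c$, deploy the minimizer of
> $$\Phi(p)=\sum_{c}\sum_{S\ni x_t}\Big[\frac{w_{S,c}}{8u_{S,c}}\,p(c)^2+\sum_{j\le t}\sum_{i\le K}\eta_i v_{S,c,j,i}\{p(c)-f_j(c)\}^2\Big].$$
> 3. Observe $y_t$ and compute the charged gains
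> $$\tilde g(c)=\min\{g(c')-p(c')/u(c'):\ c'\preceq c,\ p(c')=p(c)\}.$$
> 4. For all $S\ni x_t$, $c\in\mathcal C$, $j\le t$ and $i\le K$, update
> $$w_{S,c}\leftarrow w_{S,c}\Big\{1-\frac{p(c)\tilde g(c)}{8u_{S,c}}\Big\},\qquad \xi_{S,c}\leftarrow\xi_{S,c}+\frac{p(c)^2}{u_{S,c}^2},$$
> $$v_{S,c,j,i}\leftarrow v_{S,c,j,i}\big[1+\eta_i\{f_j(c)-p(c)\}\tilde g(c)\big].$$
> 5. For each $(S,c)$ with $\xi_{S,c}\ge48L$, begin a new stage: double $u_{S,c}$, and reset $w_{S,c}=1$ and $\xi_{S,c}=0$.

Step 2 is a convex quadratic program in $m$ variables. We show in the Supplement that its solution lies in $[0,1]^{\mathcal C}$. The algorithm never computes $\Gamma$.

### 3.3 Safety and optimality

**Theorem 1.** *For any $H\in(0,1]$, E2A is $H$-safe. Moreover, for all cases, modifications and outcomes, and simultaneously for all $A\in\mathcal S$ and $c\in\mathcal C$,*
$$\mathrm{Regret}(A,c)\le2100\,K^2L\,\Gamma(A,c).$$

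The margin does not grow with the number of patients or modifications. Hence bio-creep relative to the incumbent cannot accumulate in any protected subgroup.

The next result shows that the regret bound is nearly the best possible on every case sequence.

**Theorem 2.** *Fix any case sequence, $A\in\mathcal S$, and $c\in\mathcal C$. Suppose $H\le\kappa/4$, where*
$$\kappa=\max\Big\{\frac1{2m},\ \min_t\min(b_t,1-b_t)\Big\}.$$
*There are fixed modification scores and independent outcomes under which every weakly $H$-safe pACP satisfies*
$$\mathbb E\,\mathrm{Regret}(A,c)\ge\frac{c^2(1-c)^2}{512}\,\Gamma(A,c).$$

The pACP in Theorem 2 may know the whole case sequence and may be designed for the single pair $(A,c)$. It only has to be safe in expectation at the final time. Even so, its worst-case regret can improve on that of E2A by at most a factor $O(K^2L/\{c(1-c)\}^2)$. The margin $H=1/(8m)$ always meets the condition. If the incumbent's scores are bounded away from 0 and 1, a small constant margin does too.

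## 4 The cost of safety under three shift patterns

Theorems 1 and 2 reduce the approval problem to a combinatorial question about the cases. Write $\Gamma^*=\max_{A,c}\Gamma(A,c)$, and let $Q_t$ be the conditional law of $z_t$ given the past. Below, $C$ is a universal constant and $C_r$ depends only on $r$. Outcomes and modifications remain unrestricted throughout.

**Theorem 3.**

*(a) Arbitrary shifts with a coarse incumbent. If $m_0$ divides $m$ and every $b_t$ is a multiple of $1/m_0$, then*
$$\Gamma^*\le2\sqrt{kT}+2km_0.$$

*(b) Slow adaptive drift. If consecutive laws $Q_t$ are almost surely within total variation distance $V$, then*
$$\mathbb E\,\Gamma^*\le C\big(\sqrt{kT}+T\sqrt{kV}\big)\ln^2T.$$

*(c) Numerical risk factors. Let $\mathcal X=\mathcal Q^r$ with $r\ge0$ and $m\ge T$. Let $\mathcal S$ consist of the sets $\{x:x\le\theta\text{ coordinatewise}\}$ for $\theta\in\mathcal X$. If every $Q_t$ is at most $B$ times the uniform law on $\mathcal Q^{r+1}$, where $1\le B\le T$, then*
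$$\mathbb E\,\Gamma^*\le C_r(BT)^{(r+1)/(r+2)}\ln T.$$

*Conversely, let $m\ge6T^2$ and $c\in\mathcal C\cap[1/3,2/3]$. Suppose $\mathcal S$ consists of $\mathcal X$ and $k-1\ge1$ disjoint nonempty subgroups. Then some sequence satisfying (a), and some non-adaptive process satisfying (b), have respectively*
$$\Gamma(\mathcal X,c)\ge\frac{\min\{T,\sqrt{kT}+km_0\}}{C},\qquad \mathbb E\,\Gamma(\mathcal X,c)\ge\frac{\min\{T,\sqrt{kT}+T\sqrt{kV}\}}{C}.$$
*In the setting of (c), IID uniform cases give $\mathbb E\,\Gamma(\mathcal X,c)\ge T^{(r+1)/(r+2)}/C_r$.*

Part (a) shows that the resolution of the incumbent matters. If it reports whole percentages, protecting all thresholds adds a term to $\Gamma$ that does not grow with $T$. If it reports very fine scores, arbitrary shifts can force linear regret.

Part (b) shows that slow drift removes this dependence on resolution. E2A attains the resulting rate, up to logarithmic factors, without knowing $V$.

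Part (c) shows that subgroups and thresholds interact. Up to logarithmic factors, protecting all thresholds in one population with IID uniform cases costs $\sqrt T$. Also protecting every upper age cutoff costs $T^{2/3}$, and adding a second risk factor costs $T^{3/4}$. For polynomial $m$, these families have only polynomially many subgroups. So the logarithm of the number of subgroups, which controls ordinary multi-group regret, does not control the cost of safety.

## 5 Outcomes with more than two categories

E2A relies on the fact that decision thresholds are ordered along a line. With three outcome categories this fails, and so does the conclusion.

Let $y\in\{1,2,3\}$, and let forecasts $q$ be probability vectors. A user with payoff vector $v\in[-1,1]^3$ intervenes when $\langle v,q\rangle>0$ and incurs the loss $-v_y\mathbb 1\{\langle v,q\rangle>0\}$. Define harm and regret as before, for the whole population.

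**Theorem 4.** *For every $T$, there are three users, a constant incumbent forecast, and a constant modification with the following property. Suppose a pACP has expected harm at most $\sqrt T/200$ for each user under every IID outcome law. Then under some IID law, its expected regret for one of the users is at least $T/2$.*

In contrast, with binary outcomes, one population and a constant incumbent, (2) gives $\Gamma^*\le\sqrt{2T}$.

## 6 Discussion

We studied approval policies that protect many subgroups and decision thresholds under adaptive shifts. For binary outcomes, small margins and non-extreme thresholds, the cost of this protection is the unverifiable benefit, up to logarithmic factors. This quantity involves only covariates and incumbent scores. A regulator could therefore assess the cost of a proposed list of subgroups from the anticipated patient mix, before collecting any outcomes.

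Our results are theoretical, and we have not optimized the constants or the logarithmic factors. The bounds separate as the threshold approaches 0 or 1, and we have not characterized the cost for large margins. Harm is averaged over the deployed score's randomization. It is also evaluated on the patients who actually arrived, who may differ from those who would have arrived under the incumbent. Finally, we assumed that outcomes are observed promptly and are unaffected by the patient's own score. Delayed and treatment-dependent outcomes need separate study.

# Supplement

## A Proof of Theorem 1

We begin with three lemmas. We use the inequality $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$.

**Lemma 1.** *Each cap doubles at most $K-2$ times.*

*Proof.* Lemma 2 below shows, without using this lemma, that $0\le p(c)\le1$. In a stage with cap $u$, the exposure therefore grows by at most $\min(1,u^{-2})$ per patient. If the stage ends, then $48L\le T$ and $u\le\sqrt{T/(48L)}$. The ratio of $u$ to the initial cap is then at most $8\sqrt{LT/48}/H\le T/(6H)$. So the number of doublings is at most $\log_2(T/H)\le K-2$. ∎

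**Lemma 2.** *At every time, $p\in[0,1]^{\mathcal C}$ and $\tilde g\in[-2,1]^{\mathcal C}$. All weights lie in $(0,e^L]$, both before and after Step 5.*

*Proof.* Suppose the weights are positive at Step 2. Then $\Phi$ is a positive definite quadratic. The feasible set is closed, convex and contains $0$, so the minimizer exists and is unique. Clipping $p$ to $[0,1]$ preserves feasibility and does not increase $\Phi$, so $p\in[0,1]^{\mathcal C}$.

Since $|g|\le1$ and $0\le p(c)/u(c)\le1$, we have $-2\le\tilde g\le1$. Each multiplier in Step 4 is thus at least $1/2$, and the weights stay positive.

Next we show that $p+\varepsilon\tilde g$ is feasible for small $\varepsilon>0$. If $p(c)=u(c)$, then $\tilde g(c)\le g(c)-1\le0$, so the caps are respected.

For coherence, it suffices that the perturbation of $F_p$ is non-increasing on each level set of $F_p$. Above $b_t$, the direction of this perturbation is $\tilde g(c)$. On a level set it is a running minimum, so it is non-increasing, and it is at most $y_t-c<y_t-b_t$. Below $b_t$, the direction is $-\tilde g(c)$. On a level set this is a maximum over a set that shrinks as $c$ increases. So it is also non-increasing, and it is at least $y_t-c>y_t-b_t$. These facts also cover a level set that straddles $b_t$.

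Optimality of $p$ now gives $\langle\nabla\Phi(p),\tilde g\rangle\ge0$. The change in the sum of all weights during Step 4 is
$$\sum_c\sum_{S\ni x_t}\Big[-\frac{w_{S,c}}{8u_{S,c}}p(c)+\sum_{j,i}\eta_iv_{S,c,j,i}\{f_j(c)-p(c)\}\Big]\tilde g(c)=-\tfrac12\langle\nabla\Phi(p),\tilde g\rangle\le0.$$
Thus the sum increases only when a weight is initialized or reset, and then by at most one. By Lemma 1, this happens at most $km(K+KT)\le e^L$ times. ∎

**Lemma 3.** *Let $D$ be finite, $N>0$, and $\rho\in(0,1]$. Suppose each $t\in D$ has a set $W_t\subseteq D\setminus\{t\}$ with $|W_t|\le N$. Then some $D'\subseteq D$ with $|D'|\ge\rho|D|/2$ satisfies $|W_t\cap D'|\le2\rho N$ for all $t\in D'$.*

*Proof.* Select each element independently with probability $\rho$. Discard every selected $t$ for which more than $2\rho N$ members of $W_t$ were selected. By independence and Markov's inequality, each $t$ is selected and retained with probability at least $\rho/2$. Some realization is at least as large as the mean. ∎

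**Proof of safety.** Fix $(S,c)$ and one of its stages, with cap $u$. The sums below run over patients in $S$ during any initial part of this stage, and $\xi=\sum p(c)^2/u^2$. By Lemma 2,
$$L\ge\ln w_{S,c}\ge-\frac1{8u}\sum p(c)\tilde g(c)-\frac{\xi}{16}.$$
Taking $c'=c$ in Step 3 and using $u(c)\le u$ gives $g(c)\ge\tilde g(c)+p(c)/u$. Hence
$$\sum p(c)g(c)\ge\sum p(c)\tilde g(c)+u\xi\ge u\,(\xi/2-8L).$$

So a stage with cap $u$ never loses more than $8Lu$. For the first stage, this equals $H$. A completed stage has $\xi\ge48L$ and gains at least $16Lu$, which covers the largest possible loss in the next stage. By (4), the cumulative harm is at most $H$ during the first stage and at most $0$ afterwards. ∎

**Proof of the regret bound.** Fix $A$, $c$ and $j$, and assume $n=n_A\ge1$. We now add time subscripts. Since $g_t\ge\tilde g_t$, (4) bounds the regret to $G_j$ by
$$\sum_{t\ge j:\,x_t\in A}\{f_{t,j}(c)-p_t(c)\}\tilde g_t(c)+\sum_{t:\,x_t\in A}\{g_t(c)-\tilde g_t(c)\}.\tag{5}$$

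*The first sum.* Since $\ln v_{A,c,j,i}\le L$, this sum is at most $L/\eta_i+4\eta_in$ for every $i$. If $n\ge4L$, some $\eta_i$ lies between $\frac14\sqrt{L/n}$ and $\frac12\sqrt{L/n}$, which gives the bound $6\sqrt{Ln}$. If $n<4L$, the sum is at most $2n\le4\sqrt{Ln}$. By (3), it is at most $9L\,\Gamma(A,c)$ in both cases.

*The second sum.* Let $c_t$ attain the minimum defining $\tilde g_t(c)$. Let $S_t\ni x_t$ attain the minimum defining $u_t(c_t)$, and set
$$\tau_t=p_t(c_t)/u_t(c_t)=p_t(c)/u_t(c_t)\in[0,1].$$
The term at time $t$ equals $\tau_t-|c-c_t|$. Times with $\tau_t\le2^{-K}$ contribute at most $1/4\le\Gamma(A,c)$ in total.

Consider the remaining times at which the term is positive and $b_t<c$. Classify them by the value $u=u_t(c_t)$ and by the $\gamma\in\{1,\frac12,\dots,2^{1-K}\}$ for which $\tau_t\in(\gamma/2,\gamma]$. By Lemma 1, there are at most $K^2$ classes. A class $D$ contributes at most $\gamma|D|$.

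Fix $t\in D$. Its term is positive, so $c_t>c-\gamma$, and $(S_t,c_t)$ satisfies (1). Let
$$W_t=\{s\in D:s<t,\ x_s\in S_t,\ b_s<c_t\}.$$
For $s\in W_t$ we have $b_s<c_t\le c$. Coherence then gives
$$p_s(c_t)\ge p_s(c)=\tau_su>\gamma u/2.$$

Caps never decrease, so at time $s$ the cap of $(S_t,c_t)$ was $2^{-l}u$ for some integer $l\ge0$. Patient $s$ therefore added more than $4^{l-1}\gamma^2$ to its exposure. The exposure in a stage never exceeds $48L+1\le49L$. It follows that
$$|W_t|\le\sum_{l\ge0}\frac{49L}{4^{l-1}\gamma^2}\le262L\gamma^{-2}.$$

Apply Lemma 3 with $\rho=1/(524L)$. We obtain an unverifiable pair $(D',\gamma)$ with $|D'|\ge|D|/(1048L)$. Hence $\gamma|D|\le1048L\,\Gamma^+(A,c)$.

Times with $b_t>c$ are handled by reflection. Altogether, (5) is at most
$$(2096K^2L+9L+1)\,\Gamma(A,c)\le2100K^2L\,\Gamma(A,c).\qquad∎$$

## B Proof of Theorem 2

By reflection, we may assume $\Gamma(A,c)=\Gamma^+(A,c)=\gamma|D|$ for an unverifiable pair $(D,\gamma)$. Let $\rho=c(1-c)/128$. Apply Lemma 3 to the sets counted in (2). We obtain $D'\subseteq D$ with $|D'|\ge\rho|D|/2$, in which each of these counts is at most $2\rho\gamma^{-2}$.

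**The environment.** Put $\mu=c+(1-c)\gamma$. For $t\in D'$, every modification reports $1$ and $y_t\sim\mathrm{Bernoulli}(\mu)$. For $t\notin D'$, every modification reports $b_t$ and $y_t\sim\mathrm{Bernoulli}(b_t)$. Outcomes are independent. Call the resulting law $P$.

Outside $D'$, the modifications make the Bayes decision, so those patients contribute nonnegative expected regret. Comparing with $G_1$ gives
$$\mathbb E\,\mathrm{Regret}(A,c)\ge(1-c)\gamma\sum_{t\in D'}P(q_t\le c).\tag{6}$$

**An alternative environment.** Fix $t\in D'$ with witness $(S,c')$, and let
$$W=\{s\in D':s<t,\ x_s\in S,\ b_s<c'\}.$$
Define $P'$ by keeping all scores and changing the outcome means to $c'$ on $W$, to $0$ at time $t$, and to $b_s$ at every time $s>t$.

Under $P'$, the incumbent makes a Bayes decision at threshold $c'$ for every patient $s\ne t$ in $S$:

- If $s\in W$, both decisions are optimal.
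- If $s\in D'\setminus W$ and $s<t$, then $b_s>c'$ and the outcome mean is $\mu>c'$.
- Otherwise, the outcome mean is $b_s$.

All these patients contribute nonnegative expected harm to $(S,c')$. Patient $t$ contributes $c'P'(q_t>c')$. Since $c'\ge\kappa$, weak safety gives
$$P'(q_t>c)\le P'(q_t>c')\le H/\kappa\le1/4.$$

**Comparing the two.** Let $h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ denote squared Hellinger distance. It is subadditive over products, and total variation distance is at most $h$. Because $c'\le c\le\mu$ and $\mu-c'\le2\gamma$,
$$h^2\big(\mathrm{Bernoulli}(\mu),\mathrm{Bernoulli}(c')\big)\le(\mu-c')^2\Big(\frac1\mu+\frac1{1-c'}\Big)\le\frac{4\gamma^2}{c(1-c)}.$$
The two laws of $(y_s)_{s<t}$ differ only on $W$, and $|W|\le2\rho\gamma^{-2}$. Their squared Hellinger distance is therefore at most $1/16$.

Hence $P(q_t>c)\le1/4+1/4$. Substituting into (6) gives
$$\mathbb E\,\mathrm{Regret}(A,c)\ge\frac{(1-c)\gamma\rho|D|}{4}=\frac{c(1-c)^2}{512}\,\Gamma(A,c).$$
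This implies the stated bound, which is symmetric under reflection. ∎

## C Proof of Theorem 3

The hypotheses are invariant under reflecting scores, so it suffices to bound $\Gamma^+$. Let $(D,\gamma)$ be unverifiable for some $(A,c)$.

**Part (a).** Split $D$ by incumbent score, merging all scores that are at most $c-\gamma$. This gives at most $\gamma m_0+2$ classes. Split each class further by witness subgroup.

In each resulting part, the count (2) for the last member includes all the others. So each part has at most $\gamma^{-2}+1\le2\gamma^{-2}$ members. Together with $|D|\le T$, this gives
$$\gamma|D|\le2km_0+\min(4k/\gamma,\ \gamma T)\le2km_0+2\sqrt{kT}.$$

**Part (b).** We adapt the first-moment bound for monotone subsequences (Hammersley, 1972). Call a sequence of cases *$N$-fresh* if each term $(x,b)$ has a subgroup $S\ni x$ such that at most $N$ terms $(x',b')$, up to and including this one, satisfy $x'\in S$ and $b'\le b$. Subsequences of $N$-fresh sequences are $N$-fresh.

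Let $M(N)$ be the length of the longest $N$-fresh subsequence of $z_1,\dots,z_T$, and let $J=\lceil\log_2T\rceil$. If $\gamma\in(2^{-i},2^{1-i}]$, the cases in $D$ are $4^i$-fresh. Therefore
$$\gamma|D|\le1+\sum_{i=1}^J2^{1-i}M(4^i).\tag{7}$$

Among any $j$ labeled cases, at most $kN$ can come last in an $N$-fresh ordering. Indeed, among those eligible through a given $S$, the one with the largest score counts all the others. Working backwards, there are at most $(kN)^j$ such orderings. So $j$ IID cases are $N$-fresh with probability at most $(kN)^j/j!$.

To handle drift, consider the dyadic subintervals $I$ of $\{1,\dots,2^J\}$ that start by time $T$. For the root, let $R_I=Q_1$. Otherwise let $R_I=(Q_a-Q_{a'})_+$, where $a$ and $a'$ are the first times of $I$ and of its parent.

The measure $R_I$ is determined before the first case in $I$ is drawn. Its mass is at most $\nu_I$, where $\nu_I=1$ for the root and $\nu_I=V|I|$ otherwise. Telescoping gives $Q_t\le\sum_{I\ni t}R_I$.

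Using auxiliary randomness, assign time $t$ to an interval $I\ni t$ with probability proportional to $R_I(z_t)$. Given the past, the probability that $z_t=z$ and $t$ is assigned to $I$ is at most $R_I(z)$.

Let $M_I(N)$ be the length of the longest $N$-fresh subsequence assigned to $I$, and put $\beta=\sqrt{kN|I|\nu_I}$. Iterated conditioning and a union bound give
$$\Pr\{M_I(N)\ge j\}\le\binom{|I|}{j}\nu_I^j\frac{(kN)^j}{j!}\le\Big(\frac{e\beta}{j}\Big)^{2j}.$$
Thus $\mathbb EM_I(N)\le\sum_{j\ge1}\min\{1,(e\beta/j)^2\}\le2e\beta$.

Finally, $M(N)\le\sum_IM_I(N)$, and the intervals at each level have total length less than $2T$. So
$$\mathbb EM(N)\le2e\sqrt{kN}\,\big(\sqrt{2T}+2JT\sqrt V\big).$$
Substituting into (7) proves the claim.

**Part (c).** We use a covering by diagonal chains, as in the study of random orders (Winkler, 1985). Let $d=r+1$. For each integer $h\le T$, divide the time axis and each of the $d$ case coordinates into $h$ consecutive blocks whose sizes differ by at most one. Each block holds between a $1/(2h)$ and a $2/h$ fraction of its axis.

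Let $U$ be the number of points $(t,z_t)$ in one of the $h^{d+1}$ resulting boxes. Its conditional means sum to at most $\lambda_h=2^{d+1}BT/h^{d+1}$, so $\mathbb Ee^U\le e^{2\lambda_h}$. Let $Z$ be the maximum of $(U-2\lambda_h)_+$ over all $h$ and all boxes. Jensen's inequality gives $\mathbb EZ\le\ln(1+T^{d+2})$.

Put $N=\gamma^{-2}$. If $N>T$, then $\gamma|D|\le\sqrt T$. Otherwise take $h=\lceil(BT/N)^{1/(d+1)}\rceil\le T$, so that $\lambda_h\le2^{d+1}N$.

The boxes form at most $(d+1)h^d$ diagonals in the direction $(1,\dots,1)$. On a diagonal that meets $D$, choose $t\in D$ in the last occupied box. Members of $D$ in earlier boxes precede $t$ and are smaller in every coordinate. By (2), there are at most $N$ of them. Hence
$$\gamma|D|\le N^{-1/2}(d+1)h^d(N+2\lambda_h+Z)\le C_r(BT)^{d/(d+1)}N^{\frac1{d+1}-\frac12}(1+Z).$$
Since $N\ge1$ and $d\ge1$, the power of $N$ is at most one. Taking expectations proves the claim.

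**Lower bounds for (a) and (b).** Let $k'=k-1$, and call the disjoint subgroups *sites*. It suffices to obtain each term separately.

*The term $\sqrt{kT}$.* Draw sites independently and uniformly, and set $b_t=0$. Take $\gamma=\min\{1,\sqrt{k'/(2T)}\}$. By Markov's inequality, each patient has at most $\gamma^{-2}$ predecessors at the same site with probability at least $1/2$. Let $D$ contain these patients, each witnessed by its site and $c$. Then $\mathbb E\,\Gamma(\mathcal X,c)\ge\gamma T/2$. This process satisfies (b), and every realization satisfies (a).

*The term $km_0$.* Run through the multiples of $1/m_0$ below $c$ in decreasing order, presenting one patient from each site at each score. Stop at time $T$ if necessary, and fill any remaining times with score $0$. Let $D$ contain the patients in this run, and take $\gamma=1$. Use the patient's site and $c'=b_t+1/(2m)$ as the witness. Every count in (2) is zero, so $\Gamma(\mathcal X,c)\ge\min(T,k'm_0/3)$.

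*The term $T\sqrt{kV}$.* The first construction suffices if $V<1/T$ or $k'>T$. Otherwise, decrease $V$ if necessary so that $1/T\le V\le1/k'$.

Draw sites uniformly. Independently round $Vt$ to a neighboring integer $j_t$ with mean $Vt$, and set $b_t=c-(j_t+\frac12)/m$. Since $m\ge6T^2$, this is a valid score. Consecutive laws differ by at most $V$.

Take $\gamma=\sqrt{k'V}/2$, and use the patient's site and $c'=c-j_t/m$ as the witness. Condition (1) holds because $j_t/m\le1/(3T)<\gamma$. An earlier patient $s$ can have $b_s<c'$ only if $t-s<2/V$. By Markov's inequality, with probability at least $1/2$ at most $4/(k'V)=\gamma^{-2}$ such patients share the site. Letting $D$ contain the times at which this holds gives $\mathbb E\,\Gamma(\mathcal X,c)\ge T\sqrt{k'V}/4$.

**Lower bound for (c).** By (3), we may assume $T$ is large in terms of $r$. Use the boxes above with $h=\lfloor T^{1/(d+1)}\rfloor$, indexing blocks from zero. Keep the boxes whose case indices $i_1,\dots,i_d$ are all below $\lfloor h/(12d)\rfloor$ and whose time index is $h-1-\sum_li_l$.

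There are at least $h^d/C_r$ such boxes, and all their scores are below $1/3$. Each is occupied with probability at least $1-\exp(-2^{-d-1})$. Form $D$ by choosing one patient from each occupied box.

The indices of these boxes have a constant sum. So no chosen patient both precedes another and is at most as large in every case coordinate. With $\gamma=1$ and witness $(\{x:x\le x_t\},\,b_t+1/(2m))$, every count in (2) is zero. Hence $\mathbb E\,\Gamma(\mathcal X,c)\ge T^{d/(d+1)}/C_r$. ∎

## D Proof of Theorem 4

Let $\varepsilon=1/(12\sqrt T)$, and take the users
$$v_0=(1,1,-1),\qquad v_\pm=\tfrac12\{\varepsilon v_0\pm(1,-1,0)\}.$$
The incumbent forecasts $(\frac16,\frac16,\frac23)$, under which nobody intervenes. The modification forecasts $\mu=(\frac12,\frac12,0)$.

Let $N_0,N_+,N_-$ count the users' interventions under the pACP. Since $v_++v_-=\varepsilon v_0$, user $0$ intervenes only when at least one of the others does. So $N_0\le N_++N_-$.

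Under the IID law $\mu_\pm=(\frac12\mp\varepsilon,\frac12\pm\varepsilon,0)$, each intervention costs user $\pm$ an expected $\varepsilon/2$. The harm constraint therefore gives
$$\mathbb E_{\mu_\pm}N_\pm\le\frac{2}{\varepsilon}\cdot\frac{\sqrt T}{200}\le\frac T8.$$

Also $\mathrm{KL}(\mu_\pm\|\mu)\le4\varepsilon^2$. By Pinsker's inequality, the $T$-fold products are within total variation distance $\sqrt{2T}\,\varepsilon\le1/8$. Hence $\mathbb E_\mu N_\pm\le T/4$, and so $\mathbb E_\mu N_0\le T/2$.

Under $\mu$, user $0$ gains one unit from every intervention and always intervenes when given the modification. The expected regret is thus $T-\mathbb E_\mu N_0\ge T/2$. ∎
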